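# Alternating Minimization for Blind Deconvolution with Neumann Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Wong computed the limit of alternating minimization for $H^1$ blind deconvolution after replacing the Neumann boundary conditions of the model by periodic ones. We ask what happens without this replacement. We keep the convolution circular, take grids with odd side lengths, and remove the means. In one dimension the Neumann problem has an exact convex reformulation, and its minimizer is unique up to sign and exchange of image and blur. For weak regularization and data whose second difference has a broad spectrum, one factor is close to a linear ramp and the other to a multiple of the derivative of the data. In two dimensions the same holds for the row and column sums, but the full problem is NP-hard. Alternating minimization always converges. If the spectrum of the data has no zeros, then for almost every initial guess the phases of the limit are locked to its jumps across the boundary. We also determine the minimizer, for such data, when only the image carries the Neumann condition.

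## 1. Introduction and summary

A blurred and noisy image is commonly modeled as $z=h^{true}\star u^{true}+\eta$, where $h^{true}$ is the point spread function (PSF). Blind deconvolution asks for both factors. You and Kaveh [15] proposed to minimize

$$f(u,h)=\|h\star u-z\|^2+\alpha_1\int_\Omega|\nabla u|^2+\alpha_2\int_\Omega|\nabla h|^2\tag{1}$$

by the alternating minimization (AM) algorithm

$$h^{j+1}=\arg\min_h f(u^j,h),\qquad u^{j+1}=\arg\min_u f(u,h^{j+1}).$$

Each step is a linear problem with Neumann boundary conditions.

Chan and Wong [5] replaced these conditions by periodic ones and found the limit in closed form. The restored image keeps the Fourier phase of $u^0$, its Fourier magnitude is proportional to that of the restored PSF, and the PSF is even if $u^0=z$. From a one-dimensional experiment they concluded that this analysis also predicts the Neumann case. Later explicit solutions of quadratic models [4, 7, 14] likewise use penalties that the Fourier transform diagonalizes. The negative results in [9, 13] concern sparsity penalties and the no-blur solution. We know of no earlier determination of the minimizers of (1) with Neumann conditions.

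There is a reason to doubt the replacement. The periodic functional does not change when phase is transferred from $u$ to $h$. A boundary term, however small, can therefore decide the phases. *Which phases does the boundary choose?*

We set up the discrete problem in §2 and answer this question in §3. In one dimension we find the minimizer for all data. For weak regularization and broadband data it approximates the factorization

$$z=(\text{linear ramp})\star(\text{derivative of }z),$$

which involves no deblurring at all. In two dimensions the choice of phases encodes graph coloring, so deleting the wrap-around differences turns a problem with a closed-form solution into an NP-hard one. We also describe the stable limits of AM. Examples are given in §4 and proofs in §5.

The convex relaxation we use is the lifting familiar from [1]. The new point is that it is exact for all one-dimensional data. The convergence of AM is a routine application of [2, 12]; see also [10].

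## 2. Discretization and boundary conditions

Images are real arrays $u(p,q)$, $0\le p<m$, $0\le q<n$. Throughout, **$m$ and $n$ are odd** and $n\ge3$. The one-dimensional case is $m=1$. The convolution is **circular**, so the regularizer is the only difference from the model solved in [5]. Placing the center of the PSF at the middle pixel amounts to a cyclic shift of $z$. After rescaling $u$ and $h$, both parameters equal $\alpha=\sqrt{\alpha_1\alpha_2}$.

Let $\langle u,A_Pu\rangle$ be the sum of the squared differences between neighboring pixels of the periodic grid. Let $\langle u,A_Nu\rangle$ be the same sum without the wrap-around differences. The *Neumann model* is

$$f(u,h)=\|h\star u-z\|^2+\alpha\langle u,A_Nu\rangle+\alpha\langle h,A_Nh\rangle.\tag{2}$$

The *periodic model* uses $A_P$ in both terms. The *mixed model* uses $A_N$ for $u$ and $A_P$ for $h$. Unless stated otherwise we consider (2).

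We write $\mathcal U,\mathcal H,\mathcal Z$ for the unnormalized discrete Fourier transforms, and $\mathcal R(\xi)$ for the symbol of $A_P$ at $\xi=(\xi_x,\xi_y)$. Both Laplacians are tensor sums of symmetric matrices that annihilate constants. Hence each model, and its AM iteration, splits into independent problems for $\xi=0$ and for three *blocks*:

$$\{\xi_x=0,\ \xi_y\neq0\},\qquad\{\xi_x\ne0,\ \xi_y=0\},\qquad\{\xi_x\neq0,\ \xi_y\neq0\}.$$

The frequency $0$ is not penalized and behaves as in [5]. We discard it, so that **$u$, $h$ and $z$ have mean zero**.

The image $Su=A_P^{-1}(A_P-A_N)u$ is Moisan's *smooth component* of $u$ [11]. It is discrete harmonic in the interior and depends only on the jumps of $u$ between opposite sides. Let $\mathcal S$ and $\mathcal T$ be the transforms of $Su$ and $Sh$. The critical points of (2) are the solutions of

$$\mathcal U-\mathcal S=\Lambda\overline{\mathcal H},\qquad \mathcal H-\mathcal T=\Lambda\overline{\mathcal U},\qquad \Lambda=\frac{\mathcal Z-\mathcal U\mathcal H}{\alpha\mathcal R}.\tag{3}$$

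We call a critical point *stable* if its Hessian is positive semidefinite.

The first block describes the *profile* $\Pi u(q)=\sum_pu(p,q)$. It is the whole problem when $m=1$, and everything we say about it also applies to the second block. Let $Dv(q)=v(q)-v(q-1)$ be the cyclic difference, with symbol $d_k=1-e^{-2\pi ik/n}$. For $1\le k\le n-1$, let $a_k,b_k,c_k$ be the Fourier coefficients of $D\Pi u$, $D\Pi h$, $D^2\Pi z$. The unknowns are subject to $a_{n-k}=\bar a_k$ and $b_{n-k}=\bar b_k$, and we impose the same symmetry on the multipliers $\lambda$ below. The boundary jumps of the profiles are

$$s=\Pi u(0)-\Pi u(n-1)=\frac1n\sum a_k,\qquad t=\Pi h(0)-\Pi h(n-1)=\frac1n\sum b_k .$$

By Parseval's identity the first block contributes $\alpha\Phi/(mn)$ to $f$, where

$$\Phi(a,b)=N(a)+N(b)+\sum w_k|a_kb_k-c_k|^2,\qquad w_k=\frac1{\alpha|d_k|^4},$$

$$N(a)=\sum|a_k|^2-ns^2=\min_{\sigma\in\mathbb R}\Big(\sigma^2+\sum|a_k-\sigma|^2\Big).\tag{4}$$

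The minimum in (4) is attained at $\sigma=s$. On this block (3) becomes

$$a_k-s=\lambda_k\bar b_k,\qquad b_k-t=\lambda_k\bar a_k,\qquad\lambda_k=w_k(c_k-a_kb_k).\tag{5}$$

Finally, $\ell_n(q)=\frac{n-1}{2n}-\frac qn$ denotes the linear *ramp*. Its Fourier coefficients are $1/d_k$.

## 3. Analysis of the AM algorithm

This section has four aims:

1. Find what replaces phase invariance in the limits of AM.
2. Solve the one-dimensional problem and decide when a limit of AM is its solution.
3. Show that the two-dimensional problem is NP-hard.
4. Examine whether a periodic condition on the PSF alone repairs the model.

**Theorem 3.1.** *For every $u^0$, AM converges to a critical point. If $\mathcal Z(\xi)\ne0$ for all $\xi\neq0$, the limit is stable for almost every $u^0$. Every stable point satisfies:*

1. **(Phase locking)** *$\overline{\mathcal U}\mathcal S+\mathcal H\overline{\mathcal T}$ is real and nonnegative at every frequency.*
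2. **(Edges at the boundary)** *For every $q$,*

$$\big(D\Pi u(q)-D\Pi u(-q)\big)^2+\big(D\Pi h(q)-D\Pi h(-q)\big)^2\le4(s^2+t^2).$$

For instance, if the PSF has no boundary jumps, the image has the phase of its own smooth component wherever both spectra are nonzero.

We next solve the profile problem. For $|\lambda_k|<1$ put

$$P(\lambda)=\sum\frac{|\lambda_k|^2}{1-|\lambda_k|^2},\qquad Q(\lambda)=\sum\frac{\operatorname{Re}\lambda_k}{1-|\lambda_k|^2},$$

and let $K$ be the set of such $\lambda$ with $P(\lambda)+|Q(\lambda)|\le1$.

**Theorem 3.2.** *For all $z$ and $\alpha>0$, the semidefinite relaxation of $\min\Phi$ is exact, and the minimizer of $\Phi$ is unique up to $(a,b)\mapsto\pm(a,b),\pm(b,a)$. It has the form*

$$a_k=\frac{s+\lambda_kt}{1-|\lambda_k|^2},\qquad b_k=\frac{t+\lambda_ks}{1-|\lambda_k|^2},\tag{6}$$

*where $\lambda$ minimizes $\sum|\lambda_k-w_kc_k|^2/w_k$ over the compact convex set $K$.*

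The periodic minimizers form a torus, while here there are at most four. Moreover (6) gives

$$|a_k|^2-|b_k|^2=\frac{s^2-t^2}{1-|\lambda_k|^2}.\tag{7}$$

The magnitude relation of [5] reads $|a_k|=|b_k|$, so it fails at every $k$ unless $|s|=|t|$.

**Corollary 3.3.** *Let $(u,h)$ minimize (2), with the factors named so that $|t|\le|s|$.*

1. **(No edges)** *For all data, $|\Pi u(q)-\Pi u(q')|\le|s|\sqrt{5|q-q'|/n}$.*
2. **(Ramp and derivative)** *Let $V=\min_{\tau\in\mathbb R}\big(\sum|c_k-\tau|^2\big)^{1/2}$, suppose that $32\alpha\le V$, and put $\delta=48\max|c_k|/V$. Then $s^2\ge V/16$ and*

$$\|\Pi u-s\ell_n\|\le\delta\,\|s\ell_n\|,\qquad\|s\,\Pi h-D\Pi z\|\le\delta\,\|s\,\Pi h\|+\frac{8\alpha}{\sqrt n}.$$

The number $\delta$ is small when $c$ fluctuates over many frequencies; see §4. The next theorem recognizes the minimizer among the limits of AM.

**Theorem 3.4.** *Let $(u,h)$ be stable with $|t|<|s|$. Suppose that $t=0$, or that*

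$$4|st|^3<(s^2-t^2)^2\min_k|a_kb_k|.\tag{8}$$

*Then $(a,b)$ is a global minimizer of $\Phi$. If $t=0$, then $\Pi u$ is monotone.*

**Corollary 3.5.** *Fix $\alpha$. For almost every $z$ and almost every $u^0$, the limit of AM satisfies:*

1. **(Even PSF, monotone image)** *If $t=0$, in particular if $h$ is even about the middle pixel, then $\Pi u$ is monotone.*
2. **(No periodic limit)** *It is not a critical point of the periodic model unless $\Pi u=\Pi h=0$.*

Theorem 3.2 settles two of the three blocks. The third is of a different nature.

**Theorem 3.6.** *Let $\alpha=1$. Given an odd $n$, a rational $n\times n$ image $z$ and a rational $\beta$, it is NP-hard to decide whether the minimum of (2) is at most $\beta$.*

A true PSF is usually negligible near the boundary, so one might keep the Neumann condition for the image only. This removes the hardness, but not the artifact.

**Theorem 3.7.** *Consider the mixed model, with $\alpha$ fixed.*

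1. **(Universal phase)** *If $\mathcal Z(\xi)\neq0$ for all $\xi\ne0$, the minimizer is determined by a convex problem and is unique up to a sign on each block. On the three blocks, $\mathcal U$ either vanishes or has, up to that sign, the phase spectrum of $\ell_n(q)$, $\ell_m(p)$ and $\ell_m(p)\ell_n(q)$ respectively.*
2. **(Nearly harmonic limit)** *AM converges for every $u^0$. For almost every $z$ and almost every $u^0$, the limit has a monotone profile $\Pi u$ and, if $32\alpha\le\|c\|$,*

$$\|u-Su\|^2\le\frac{54\sum_\xi|\mathcal Z(\xi)|}{(n^2-1)\|c\|}\,\|Su\|^2.\tag{9}$$

These results concern minimizers and limits. They do not describe the first few iterates, and the statements for almost every $u^0$ need not apply to $u^0=z$. They therefore do not contradict the experiment reported in [5]. Nor do we claim that AM always finds the global minimizer of (2).

## 4. Examples

**A blurred square.** Let $m=n$. Let $u^{true}$ be the indicator of a square and $h^{true}$ a normalized box, both with sides proportional to $n$, and let there be no noise. Then $D^2\Pi z$ has at most four nonzero entries, each of order one. Suppose none is at $q=0$. Then $\sum c_k=0$, so

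$$V=\|c\|=\sqrt n\,\|D^2\Pi z\|,\qquad \max|c_k|\le2\|D^2\Pi z\|,\qquad\delta\le96/\sqrt n.$$

Also $\|D\Pi z\|$ is of order $\sqrt n$. For every $\alpha\le V/32$, the profiles of the minimizer are thus multiples of the ramp and of $D\Pi z$, up to relative errors $O(n^{-1/2})$.

This is a large effect on the whole image. We have $\sum|\mathcal Z|\le n^2\|u^{true}\|\|h^{true}\|=O(n^2)$. The periodic limits of [5] satisfy $|\mathcal U|^2=|\mathcal H|^2\le|\mathcal Z|$, so their norms are $O(1)$. In the Neumann minimizer one factor has squared norm at least $(1-\delta)^2s^2\|\ell_n\|^2/n$ for large $n$, which is at least of order $\sqrt n$. For data near this $z$, the factor in (9) is $O(n^{-1/2})$.

**Local minimizers.** Stability alone does not imply global optimality. Let $m=1$, $n=4j+3$, $c_1=c_{n-1}=1$, and $c_k=0$ otherwise. Choose $j$ of the indices $2,\dots,2j+1$. Put $(a_k,b_k)=(\frac2{2j+3},0)$ at these indices, $(a_k,b_k)=(0,\frac2{2j+3})$ at the other $j$, and $a_1=b_1=1$.

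Near this point, the constraints $a_kb_k=c_k$ keep the zero entries equal to zero. By (4),

$$N(a)+N(b)\ge\Big(2-\frac4{2j+3}\Big)\big(|a_1|^2+|b_1|^2\big)\ge4-\frac8{2j+3},$$

with equality locally only at the chosen point. By compactness, for small $\alpha$ the value of $\Phi$ there is below its minimum on a small surrounding sphere. This persists for nearby data. So $\Phi$ has at least $\binom{2j}j$ local minimizers for an open set of data, and at most four are global.

**Zero padding.** Replacing circular convolution by zero padding does not help. Let $u,h,z$ live on $\{-L,\dots,L\}$, with their means retained. Convolution with the constant $1$ is the map $Tu(p)=\sum_{|q-p|\le L}u(q)$. It is invertible, because consecutive differences of $Tu$ give $u(q)$ for $q\ne0$, and $Tu(0)=\sum u$. The Neumann functional at $u=T^{-1}z/M$, $h\equiv M$ tends to $0$ as $M\to\infty$. So it has no minimizer unless $z$ is the convolution of two constants.

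## 5. Appendix: Proofs

### 5.1. Proof of Theorem 3.1

On mean-zero images, $f$ is a coercive polynomial and is uniformly strongly convex in each variable. So the iterates $x^j=(u^j,h^j)$ are bounded, and

$$f(x^j)-f(x^{j+1})\ge C^{-1}\|x^{j+1}-x^j\|^2,\qquad\|\nabla f(x^{j+1})\|\le C\|x^{j+1}-x^j\|.$$

The second bound uses $\nabla_uf(x^{j+1})=0$ and $\nabla_hf(u^j,h^{j+1})=0$. For a polynomial $f$, a bounded sequence with these two properties converges to a critical point [2, Theorem 2.9].

Next we use [12, Theorem 2]: if a $C^1$ map has an invertible Jacobian almost everywhere, then the initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than $1$ form a null set.

The map $u^j\mapsto u^{j+1}$ is real analytic, and at a critical point its Jacobian is $f_{uu}^{-1}f_{uh}f_{hh}^{-1}f_{hu}$. At the origin, $f_{uh}$ is the form $-2\langle z,h\star u\rangle$, which is nondegenerate when $\mathcal Z$ has no zeros. So the Jacobian is invertible almost everywhere. At a critical point that is not stable, the Schur complement $f_{uu}-f_{uh}f_{hh}^{-1}f_{hu}$ is not positive semidefinite, so the Jacobian has an eigenvalue greater than $1$. This proves the second assertion.

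Now let $(u,h)$ be stable and let $\gamma(-\xi)=\overline{\gamma(\xi)}$. Perturb $(\mathcal U,\mathcal H)$ by $\varepsilon(\gamma\mathcal U,-\gamma\mathcal H)$. The coefficient of $\varepsilon^2$ in $mnf/\alpha$ is

$$\sum_\xi\mathcal R\Big[|\gamma|^2\big(|\mathcal U|^2+|\mathcal H|^2\big)+2\operatorname{Re}\big(\gamma^2\overline\Lambda\,\mathcal U\mathcal H\big)\Big]-J\ \ge0,\tag{10}$$

where $J\ge0$ is $mn$ times the sum of the squared boundary jumps of the perturbing pair. Since $m,n$ are odd, $\xi\ne-\xi$, so we may take $\gamma$ supported on $\pm\xi$ with any phase. This gives

$$|\mathcal U|^2+|\mathcal H|^2\ge2|\Lambda\,\mathcal U\mathcal H|.\tag{11}$$

By (3), $\overline{\mathcal U}\mathcal S+\mathcal H\overline{\mathcal T}=|\mathcal U|^2+|\mathcal H|^2-2\operatorname{Re}(\overline\Lambda\,\mathcal U\mathcal H)$, and part 1 follows.

For part 2, take $\gamma=i\sin(2\pi kq/n)$ on the first block and $\gamma=0$ elsewhere. The perturbing profiles have jumps

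$$s'=\tfrac12\big(D\Pi u(q)-D\Pi u(-q)\big),\qquad t'=-\tfrac12\big(D\Pi h(q)-D\Pi h(-q)\big).$$

By part 1 we have $s\bar a_k+tb_k\ge0$. So (10) gives

$$n(s'^2+t'^2)\le\sum\sin^2(2\pi kq/n)\,(s\bar a_k+tb_k)\le n(s^2+t^2).\qquad\square$$

### 5.2. Proof of Theorem 3.2 and Corollary 3.3

Define the real quadratic form

$$L_\lambda(a,b)=N(a)+N(b)-2\sum\bar\lambda_ka_kb_k.$$

**Lemma 5.1.** *$L_\lambda$ is positive semidefinite if and only if $\lambda\in K$. In particular $K$ is compact and convex.*

*Proof.* Suppose $L_\lambda\ge0$. Take $a,b$ supported on $\{k,n-k\}$, with $a_k=e^{i\phi}$ and $b_k=e^{i(\arg\lambda_k-\phi)}$. Averaging over $\phi$ gives $4-4/n-4|\lambda_k|\ge0$, so $|\lambda_k|<1$.

Now assume that all $|\lambda_k|<1$. Write $N(a)$ and $N(b)$ as in (4), with parameters $\sigma$ and $\tau$. For fixed $\sigma,\tau$ the expression is strictly convex in $(a,b)$, and its minimizer is (6) with $\sigma,\tau$ in place of $s,t$. The minimum is

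$$(\sigma^2+\tau^2)(1-P)-2\sigma\tau Q.$$

This is nonnegative for all $\sigma,\tau$ exactly when $P+|Q|\le1$. Thus $K$ is a bounded intersection of closed half-spaces. $\square$

*Proof of Theorem 3.2.* Put $a=x+y$ and $b=x-y$, so that

$$\Phi=2N(x)+2N(y)+\sum w_k|g_k-c_k|^2,\qquad g_k=x_k^2-y_k^2 .$$

In real coordinates, $N(x)$, $N(y)$ and $g$ are linear in the matrices $X=xx^T$ and $Y=yy^T$. The semidefinite relaxation minimizes the resulting convex function over all positive semidefinite $X,Y$. The minimum is attained because $N$ is positive definite. By strict convexity in $g$, all minimizers have the same $g$, and hence the same $\lambda_k=w_k(c_k-g_k)$.

Let $(X,Y)$ be a minimizer. The derivative in the feasible direction $(xx^T,yy^T)$ is $L_\lambda(x+y,x-y)$. So $L_\lambda\ge0$ and $\lambda\in K$.

If $x$ lies in the range of $X$, the direction $(-xx^T,0)$ is also feasible, so $L_\lambda(x,x)=0$. A zero of a semidefinite form is a critical point of it. Therefore $x_k-\mu=\lambda_k\bar x_k$, where $\mu=\frac1n\sum x_k$. Solving this equation, and arguing in the same way for $Y$, we find that vectors in the ranges of $X$ and $Y$ have the form $\mu x^\circ$ and $\nu y^\circ$, where

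$$x^\circ_k=\frac{1+\lambda_k}{1-|\lambda_k|^2},\qquad y^\circ_k=\frac{1-\lambda_k}{1-|\lambda_k|^2}.$$

So $X$ and $Y$ have rank at most one, and the relaxation is exact. Every minimizer of $\Phi$ has the form (6), with $s=\mu+\nu$ and $t=\mu-\nu$.

Two minimizers have the same $g$ and the same penalty. The differences $\Delta_1,\Delta_2$ between their values of $\mu^2,\nu^2$ therefore satisfy

$$\Delta_1N(x^\circ)+\Delta_2N(y^\circ)=0,\qquad\Delta_1(x_1^\circ)^2=\Delta_2(y_1^\circ)^2.$$

Unless both vanish, $(x_1^\circ/y_1^\circ)^2$ is negative. This is impossible because $(1+\lambda_1)/(1-\lambda_1)$ has positive real part. So only the signs of $\mu$ and $\nu$ are free, which is the asserted uniqueness.

Finally, for $\lambda'\in K$ we have $L_{\lambda'}(a,b)\ge0=L_\lambda(a,b)$. This says

$$\sum\overline{(\lambda_k'-\lambda_k)}\,(w_kc_k-\lambda_k)/w_k\le0,$$

which characterizes $\lambda$ as the stated projection. $\square$

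*Proof of Corollary 3.3.* The terms of $P\le1$ come in equal pairs. Hence $\|\lambda\|\le1$ and $|\lambda_k|\le1/\sqrt3$. By (6), both $|a_k-s|$ and $|b_k-t|$ are at most $|s||\lambda_k|/(1-|\lambda_k|)$. Moreover

$$\sum\frac{|\lambda_k|^2}{(1-|\lambda_k|)^2}\le P\max_k\frac{1+|\lambda_k|}{1-|\lambda_k|}\le2+\sqrt3<4.$$

So $\|a-s\|$ and $\|b-t\|$ are at most $2|s|$, and $N(a)\le5s^2$. Since $N(a)/n$ is the sum of the squared interior differences of $\Pi u$, part 1 follows from the Cauchy–Schwarz inequality.

For part 2, put $E=\|c-st\|\ge V$ and $M=\max|c_k|$. From

$$c_k-st=s(b_k-t)+t(a_k-s)+(a_k-s)(b_k-t)+\lambda_k/w_k$$

we get $E\le8s^2+16\alpha\le8s^2+E/2$. Thus $V\le E\le16s^2$. Some index $j$ has $|c_j-st|\le E/\sqrt{n-1}$, and $V\le M\sqrt{n-1}$. So for every $k$,

$$|c_k-st|\le2M+E/\sqrt{n-1}\le3ME/V\le\delta s^2.$$

Keep the parameters in (4) equal to $s$ and $t$, and replace $(a_k,b_k)$ by $(s,c_k/s)$, with the conjugate change at $n-k$. By minimality,

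$$|a_k-s|\le|c_k/s-t|\le\delta|s|.$$

The Fourier coefficients of $\Pi u$ and $D\Pi(h\star u)$ are $a_k/d_k$ and $a_k\mathcal H(0,k)$. This gives the first estimate, and also $\|s\Pi h-D\Pi(h\star u)\|\le\delta\|s\Pi h\|$. The second estimate follows because

$$\|D\Pi(z-h\star u)\|^2=\frac{\alpha^2}n\sum|d_k|^6|\lambda_k|^2\le\frac{64\alpha^2}n.\qquad\square$$

### 5.3. Proof of Theorem 3.4 and Corollary 3.5

By (5), $(1-|\lambda_k|^2)a_k=s+\lambda_kt$. Since $|t|<|s|$, this excludes $|\lambda_k|=1$, so (6) and (7) hold.

Suppose that $|\lambda_k|>1$ for some $k$. By (7), $\kappa=|a_k|/|b_k|<1$, and (11) reads $2\kappa|\lambda_k|\le1+\kappa^2$. Therefore

$$|t|=|b_k-\lambda_k\bar a_k|\ge\tfrac12(1-\kappa^2)|b_k|>0.\tag{12}$$

The same inequality gives $\kappa^2(|\lambda_k|^2-1)\le\frac14(1-\kappa^2)^2$. With (7) and (12),

$$\kappa^2(s^2-t^2)=\kappa^2(|\lambda_k|^2-1)(1-\kappa^2)|b_k|^2\le(1-\kappa^2)t^2.$$

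So $\kappa\le|t/s|$. Using (12) again,

$$|a_kb_k|=\kappa|b_k|^2\le\frac{4\kappa t^2}{(1-\kappa^2)^2}\le\frac{4|st|^3}{(s^2-t^2)^2}.$$

This contradicts (8), and (12) contradicts $t=0$. Hence all $|\lambda_k|<1$.

Insert (6) into $s=\sum(a_k-s)$ and $t=\sum(b_k-t)$. We obtain $s=sP+tQ$ and $t=tP+sQ$, so $P=1$ and $Q=0$. Thus $\lambda\in K$. By (5), $L_\lambda(a,b)=0$, and expanding the squares gives, for any $(a',b')$,

$$\Phi(a',b')-\Phi(a,b)=L_\lambda(a',b')+\sum w_k|a_k'b_k'-a_kb_k|^2\ge0.$$

If $t=0$, then $a_k=s(1+\mu_k)$ with $\mu_k\ge0$ and $\sum\mu_k=P=1$. For $q\neq0$,

$$\frac ns\,D\Pi u(q)=-1+\sum\mu_k\cos(2\pi kq/n)\le0.$$

So $\Pi u$ is monotone. This proves Theorem 3.4.

For the corollary, the limit is stable by Theorem 3.1. A common critical point of the Neumann and periodic models has no boundary jumps. So for both parts it remains to treat $s=t=0$.

In that case part 2 of Theorem 3.1 shows that all $a_k$ are real. By (5), either $a_k=0$, or $|\lambda_k|=1$ and $a_k^2=|c_k|-1/w_k$. If $a\neq0$, then $\sum a_k=0$ makes a nonempty signed sum of the numbers $\sqrt{|c_k|-1/w_k}$, $k<n/2$, vanish. This happens only for a null set of data. For all other data $a=0$, and then $b=0$ by (5). $\square$

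### 5.4. Proof of Theorem 3.6

We reduce from 3-colorability of connected graphs, which is NP-complete [6]. The first step uses a triangle gadget for sums of distances, of the kind used in [8].

**Step 1: a problem on the circle.** Given a connected graph with $e_0$ edges, add for each edge a new vertex joined to both ends. Number the vertices of the new graph $1,\dots,\nu$. We may assume $\nu$ large. Let $W$ be the maximum of $\sum|v_j-v_l|$, summed over its edges, for complex $v_j$ of modulus one.

The edges split into $e_0$ triangles. An inscribed triangle has perimeter at most $3\sqrt3$. The maximum is attained only by equilateral triangles and is nondegenerate up to rotation. So $W=3\sqrt3e_0$ if the original graph is 3-colorable.

Conversely, suppose every original edge subtends an angle within $\pi/(6\nu)$ of $\pm2\pi/3$. After a rotation, connectedness puts every original vertex within $\pi/6$ of a cube root of unity, and adjacent vertices get different roots. Hence, if the graph is not 3-colorable,

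$$W\le3\sqrt3e_0-c_0\nu^{-2}$$

with an absolute constant $c_0>0$.

**Step 2: the image.** Let $\varepsilon=\nu^{-9}$ and $k_j=(n-1)/2-j$. Let $E$ consist of the following frequencies $e$, with weights $\zeta_e$:

- for each vertex $j$, the frequency $(k_j,k_j)$ with weight $1+ij$;
- for each edge $j<l$, the frequency $(k_j,k_l)$ with weight $\varepsilon(j+l-2i)/(l-j)$.

All weights have modulus at least $\varepsilon$. Set $\mathcal Z(e)=\zeta_e^2(1+8/|\zeta_e|^2)$ on $E$. Use the conjugate values on $-E$ and zero elsewhere.

Let $\Gamma(e,e')$ be the number of coordinates in which two frequencies agree. It vanishes between $E$ and $-E$. Define

$$Y=\max_{|v_e|=1}\ \sum_{e,e'\in E}\Gamma(e,e')\operatorname{Re}(\zeta_e\bar\zeta_{e'})\operatorname{Re}(v_e\bar v_{e'}).$$

Distinct vertices do not interact. The edge $jl$ interacts with the vertices $j$ and $l$, with $\operatorname{Re}(\zeta_e\bar\zeta_{e'})=\varepsilon$ and $-\varepsilon$ respectively. Pairs of edges contribute $O(\varepsilon^2\nu^6)$. Maximizing over the edge variables gives

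$$Y=2\sum_{j=1}^\nu(1+j^2)+2\varepsilon W+O(\nu^{-12}).$$

So $Y$ separates the two cases of Step 1 by a gap of order $\nu^{-11}$.

From now on $O^*$ hides factors polynomial in $\nu$, and $n$ is at least a large fixed power of $\nu$. We will show that

$$\frac{n^2}2\min f=\sum_{e\in E}\big(16|\zeta_e|^2+64\big)-\frac{8\sqrt2}n\,Y+O^*(n^{-3/2}).\tag{13}$$

**Step 3: the Neumann Green matrix.** Let $A$ be the matrix of $A_N$ in the orthonormal Fourier basis, on the nonzero frequencies. Then

$$n^2f=\|\mathcal U\mathcal H-\mathcal Z\|^2+\mathcal U^*A\,\mathcal U+\mathcal H^*A\,\mathcal H.$$

For $T\in[\log n,\infty]$, let $G_T$ be the principal submatrix of $\int_0^Te^{-\tau A}d\tau$ on $E\cup-E$. We claim that

$$G_T=\frac18I+\frac{\sqrt2}{16n}\Gamma+O^*\Big(\frac{\log n}{n^2}\Big),\qquad G_T^{-1}=8I-\frac{4\sqrt2}n\Gamma+O^*\Big(\frac{\log n}{n^2}\Big).\tag{14}$$

In the Fourier basis, the one-dimensional Neumann Laplacian is $A_1=\operatorname{diag}(R_k)-\omega\omega^*$, with $R_k=|d_k|^2$ and $\omega_k=\bar d_k/\sqrt n$. Put $\phi_k(\tau)=e^{-\tau R_k}$ and $\psi(\tau)=\omega^*e^{-\tau A_1}\omega$. Two applications of Duhamel's formula give

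$$(e^{-\tau A_1})_{kk'}=\delta_{kk'}\phi_k+X_{kk'},\qquad X_{kk'}=\omega_k\bar\omega_{k'}\big(\phi_k*\phi_{k'}+\phi_k*\psi*\phi_{k'}\big),$$

where $*$ is convolution in $\tau\ge0$.

The eigenvalues of $A_1$ are $4\sin^2(\pi j/2n)\ge4j^2/n^2$, $0\le j<n$. In pixel coordinates its unit eigenvectors are cosines bounded by $\sqrt{2/n}$, and $\omega=(1,0,\dots,0,-1)$. Therefore

$$0\le\psi(\tau)\le\frac8n\sum_{j=1}^{n-1}e^{-4\tau j^2/n^2},\qquad\int_0^\infty\psi^2\le16\sum_{j,j'=1}^{n-1}\frac1{j^2+j'^2}=O(\log n).$$

For the indices occurring in $\pm E$ we have $d_k=2+O^*(1/n)$ and $R_k=4+O^*(n^{-2})$. Young's inequality gives $\|X_{kk'}\|_{L^2}=O(\sqrt{\log n}/n)$. For $\mu=4+O^*(n^{-2})$, the Sherman–Morrison formula gives

$$\int_0^\infty e^{-\mu\tau}X_{kk'}\,d\tau=\frac{\omega_k\bar\omega_{k'}}{(R_k+\mu)(R_{k'}+\mu)}\Big(\frac1n\sum_{j=0}^{n-1}\frac\mu{R_j+\mu}\Big)^{-1}=\frac{\sqrt2}{16n}+O^*(n^{-2}).$$

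Here we used that the mean of $4/(6-2\cos\theta)$ is $1/\sqrt2$.

Now expand the entries of $e^{-\tau A_1}\otimes e^{-\tau A_1}$ and integrate. The products of two diagonal terms give $I/8$. The mixed products give the term in $\Gamma$. The products of two $X$'s give $O(n^{-2}\log n)$ by the Cauchy–Schwarz inequality. Truncating the first two kinds at $T\ge\log n$ costs $O(n^{-3})$. This proves the first formula in (14), and the second follows by inversion.

**Step 4: elimination of the other frequencies.** For $x,y\in\mathbb C^E$ let

$$F(x,y)=\sum_{e\in E}\Big(|x_ey_e-\mathcal Z(e)|^2+8|x_e|^2+8|y_e|^2\Big)-\frac{4\sqrt2}n\big(x^*\Gamma x+y^*\Gamma y\big).$$

We show that $\frac{n^2}2\min f=\min F+O^*(n^{-3/2})$. Write $\tilde x$ for the conjugate symmetric extension of $x$ to $E\cup-E$.

If $\mathcal U$ equals $\tilde x$ on $E\cup-E$, then $\mathcal U^*A\,\mathcal U\ge\tilde x^*G_\infty^{-1}\tilde x$, and likewise for $\mathcal H$ and $y$. Comparison with the zero pair shows that $\|x\|,\|y\|=O^*(1)$ at minimizers of $f$ and of $F$. Dropping the data terms outside $\pm E$ and using (14) gives the lower bound.

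For the upper bound, let $(x,y)$ minimize $F$ and take $T=\log n$. Extend $\chi=G_T^{-1}\tilde x$ by zero and set

$$\mathcal U=\int_0^Te^{-\tau A}\chi\,d\tau.$$

This is the spectrum of a real image, and it equals $\tilde x$ on $\pm E$. Since $A\int_0^Te^{-\tau A}d\tau\le I$, we have $\mathcal U^*A\,\mathcal U\le\tilde x^*G_T^{-1}\tilde x$.

The formula for $A_1$ gives $\|(A-8)\chi\|=O^*(n^{-1/2})$. By Duhamel's formula, $\|e^{-\tau A}\chi-e^{-8\tau}\chi\|\le\|(A-8)\chi\|/8$. So the part of $\mathcal U$ outside $\pm E$ has norm $O^*(n^{-1/2}\log n)$. Construct $\mathcal H$ from $y$ in the same way. The data terms outside $\pm E$ are then $O^*(n^{-2}\log^4n)$, and (14) gives the upper bound.

**Step 5: conclusion.** The summand of $F$ at $e$ equals

$$|x_ey_e-\zeta_e^2|^2+8\big|x_e-(\zeta_e/\bar\zeta_e)\bar y_e\big|^2+16|\zeta_e|^2+64.$$

The first two terms vanish exactly on the torus $x_e=\zeta_ev_e$, $y_e=\zeta_e\bar v_e$, $|v_e|=1$. At a minimizer of $F$ they are $O^*(1/n)$. Since $|\zeta_e|\ge\varepsilon$, the minimizer lies within $O^*(n^{-1/2})$ of the torus. The maximum of $x^*\Gamma x+y^*\Gamma y$ on the torus is $2Y$. This proves (13).

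Take $n$ odd and of the size of a sufficiently large fixed power of $\nu$. By (13) and Step 2, an explicit threshold separates the values of $\min f$ in the two cases, with margin at least $n^{-4}$. The function $\sqrt{\min f}$ is 1-Lipschitz in $z$ and is at most $\|z\|\le1$. So $z$ and the threshold may be rounded to $O(\log n)$ bits. The reduction takes polynomial time. $\square$

### 5.5. Proof of Theorem 3.7

*Part 1.* Obtain $\mathcal V(\xi)$ from $\mathcal U(\xi)$ by multiplying by $d_k/|d_k|$ for each nonzero coordinate $k$ of $\xi$, where $d_k$ refers to the corresponding side length. Then

$$mn\langle u,A_Nu\rangle=\sum_\xi\mathcal R|\mathcal V|^2-\frac1n\sum_{\xi_x}\Big|\sum_{\xi_y}|d_{\xi_y}|\mathcal V\Big|^2-\frac1m\sum_{\xi_y}\Big|\sum_{\xi_x}|d_{\xi_x}|\mathcal V\Big|^2=:\mathcal V^*C\,\mathcal V.$$

The matrix $C$ is real, has nonpositive off-diagonal entries, and is irreducible on each block. Thus $\mathcal V^*C\mathcal V\ge|\mathcal V|^TC|\mathcal V|$. After minimizing over $\mathcal H$, we see that $\rho=|\mathcal V|^2$ must minimize

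$$\sum_{\xi,\xi'}C_{\xi\xi'}\sqrt{\rho(\xi)\rho(\xi')}+\sum_\xi\frac{\mathcal R|\mathcal Z|^2}{\rho+\alpha\mathcal R}.$$

The first sum is convex in $\rho$, as in the classical argument for densities [3]. The second is strictly convex. So $\rho$ is unique.

If $\rho$ is not identically zero on a block, it is positive there. Otherwise, raising a zero entry adjacent to a positive one by $\varepsilon$ would gain order $\sqrt\varepsilon$ at a cost $O(\varepsilon)$. Equality in $\mathcal V^*C\mathcal V\ge|\mathcal V|^TC|\mathcal V|$ then forces a constant phase on the block. Since $\mathcal V(-\xi)=\overline{\mathcal V(\xi)}$, this phase is $\pm1$. The ramp has coefficients $1/d_k$, and $\mathcal H$ is determined by $\mathcal U$, so part 1 follows.

*Part 2.* Equations (3) and (5) hold with $\mathcal T$ and $t$ replaced by $0$. With this replacement, and with $t'$ omitted, §5.1 applies unchanged. So AM converges, and for almost every $z$ and $u^0$ the limit is stable and satisfies (11).

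If $s\neq0$, then (12) excludes $|\lambda_k|>1$, and $s=sP$ gives $P=1$. As in §5.3, $\Pi u$ is monotone. Also $\|\lambda\|\le1$ and $|a_k|\le\frac32|s|$.

If $s=0$, the last paragraph of §5.3 gives $a=b=0$ for almost every $z$. Stability in the direction $a'_k=1$, $b'_k=\lambda_k$ then gives $\|\lambda\|^2\le N(a')<1$.

In both cases $c_k=\lambda_k(|a_k|^2+1/w_k)$, so $\|c\|\le\frac94s^2+16\alpha$. If $32\alpha\le\|c\|$, then $s^2\ge\frac29\|c\|$. Since $\mathcal S(0,k)=s/d_k$,

$$\sum|\mathcal S|^2\ge s^2\sum|d_k|^{-2}=s^2\,\frac{n^2-1}{12}\ge\frac{(n^2-1)\|c\|}{54}.$$

On the other hand, (3) gives

$$\mathcal H=\Lambda\overline{\mathcal U},\qquad\mathcal U-\mathcal S=|\Lambda|^2\mathcal U,\qquad\mathcal Z=\Lambda\big(|\mathcal U|^2+\alpha\mathcal R\big).$$

By (11), $|\Lambda|\le1$ wherever $\mathcal U\ne0$. Hence $|\mathcal U-\mathcal S|^2\le|\Lambda||\mathcal U|^2\le|\mathcal Z|$ at every frequency. Summing over $\xi$ gives (9). $\square$
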